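# Numerator-centred dictionaries for kernel likelihood-ratio estimation: a consistency criterion and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of the likelihood-ratio between two densities $p$ and $q$ are sums of kernel functions centred at observations. The online method OLRE of de la Concha, Vayatis and Kalogeratos keeps every observation as a centre, whereas KLIEP, uLSIF and RULSIF take centres from the numerator $q$ only. We determine how far the dictionary can be reduced. For integrable scale mixtures of Gaussian kernels, numerator centres always suffice if and only if the kernel is quasi-analytic or Markov. For example, they suffice for the Laplace kernel in odd dimensions and fail in even dimensions. For periodic Matérn kernels of Sobolev order $s$, and ratios of smoothness $\sigma\le 2s$, we find the exact worst-case approximation rate with $n$ centres from $p$ and $m$ from $q$. It is $(1+n+m^{d/(\sigma+d)})^{-\sigma/d}$ when $s$ is an integer. Otherwise it is $(1+n)^{-\sigma/d}$, however large $m$ is.

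## 1 Introduction

A kernel method for likelihood-ratio estimation (LRE) must choose a dictionary, that is, the points at which its kernel functions are centred. KLIEP [2], uLSIF [3] and RULSIF [4] take these points from the numerator sample. The reasoning is that basis functions are needed where the ratio is large, and that none should be needed where it is zero.

The online method OLRE [1] instead stores all $2t$ points of the first $t$ pairs $(x_i\sim p,\ x_i'\sim q)$. Under a source condition of order $\beta\in(\frac12,1]$, its error is bounded in [1] by $O(t^{-\beta/(2\beta+1)})$. The authors observe that the errors of RULSIF and KLIEP level off, attribute this in part to their dictionaries, and note that the effect of the dictionary on convergence rates had not been analysed.

This leaves open how much of OLRE's dictionary is necessary, and in particular whether the half drawn from $p$ can be dropped. We show that the answer is not determined by the source condition. It depends on a locality property of the kernel that an arbitrarily small change in smoothness can destroy.

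***Contribution.*** We study the best approximation of the ratio from the span of a dictionary. Our lower bounds therefore hold for every loss, penalty and algorithm used to fit the coefficients.

- We characterize the integrable Gaussian scale mixtures for which numerator centres always suffice (Theorem 1).
- For many kernels that fail this criterion, we prove failure on *every* pair in which $q$ has compact support and $p$ is bounded below near that support (Theorem 2).
- For Matérn kernels, we give matching upper and lower bounds for all dictionary sizes $(n,m)$ and all $0<\beta\le1$, with no logarithmic gap (Theorem 3). This determines how far OLRE's output can be compressed (Corollary 2).
- We quantify how a shrinking bandwidth repairs a failing kernel (Theorem 4).

## 2 Problem statement and background

### 2.1 Likelihood-ratio estimation with a dictionary

***Relative likelihood-ratio.*** Let $P,Q$ have densities $p,q$, and fix $0\le\alpha<1$. Put $P^\alpha=(1-\alpha)P+\alpha Q$, with density $p^\alpha$. The target is
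$$r=q/p^\alpha,$$
with $r=0$ where $q=0$. If $\alpha=0$, we assume $Q\ll P$ and $r\in L^2(P)$. The observations $x_1,x_2,\dots$ are iid from $p$, and $x'_1,x'_2,\dots$ are iid from $q$.

***Dictionary error.*** Let $K$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathbb H$. For a set $D$, define
$$V(D)=\operatorname{span}\{K(z,\cdot):z\in D\},\qquad \mathcal E(D)=\inf_{f\in V(D)}\|f-r\|_{L^2(P^\alpha)}.$$
We write $D_{n,m}=\{x_1,\dots,x_n,x'_1,\dots,x'_m\}$. At time $t$, OLRE returns an element of $V(D_{t,t})$. RULSIF with $m$ centres returns an element of $V(D_{0,m})$.

Unlabelled norms and inner products are those of $L^2(dx)$. The positive constants $c,C$ may change from line to line.

### 2.2 Important notions for radial kernels

We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

**Assumption 1.** $K(x,y)=\kappa(x-y)$ on $\mathbb R^d$, where
$$\kappa(x)=\kappa_0(|x|)=\int_{(0,\infty)}e^{-\lambda|x|^2}\,\nu(d\lambda)$$
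for a finite positive measure $\nu$, and $\int\kappa=1$.

Up to normalization, this covers the Gaussian, Laplace, Matérn and power-exponential kernels. It implies that $\hat\kappa$ is integrable and that $\hat\kappa(\xi)=e^{-\omega(|\xi|)}$, where $\omega\ge0$ is finite, continuous and nondecreasing.

***Quasi-analytic and Markov kernels.*** We call $K$ *quasi-analytic* if
$$\int_1^\infty\omega(\rho)\rho^{-2}\,d\rho=\infty .$$
We call $K$ *Markov* if $1/\hat\kappa$ extends to an entire function $F$ on $\mathbb C^d$ such that $|F(\zeta)|\le C_\epsilon e^{\epsilon|\zeta|}$ for every $\epsilon>0$. An entire function has *exponential type* if such a bound holds for some $\epsilon$.

The Matérn kernel of order $s>d/2$ and bandwidth $b$ has $\hat\kappa(\xi)=(1+b^2|\xi|^2)^{-s}$. Its RKHS is the Sobolev space $H^s$. The Laplace kernel $e^{-|x|/b}$ corresponds to $s=(d+1)/2$.

## 3 Theoretical guarantees

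Convergence analyses of kernel LRE, including [1] and [5, 6, 7], treat estimators that range over the full RKHS. For Nyström subsampling, upper bounds are known when the centres follow the distribution that defines the risk [8], and there are extensions to covariate shift [9]. A numerator dictionary differs because the density of its centres, relative to $P^\alpha$, is the target function itself. We know of no earlier consistency criterion or sharp rate for this case.

In approximation theory, DeVore and Ron [10] bound the error in terms of the local density of the centres, and Ward and Unser [11] treat kernels of non-integer order. Our upper bounds use inequalities for functions with scattered zeros [13] on cubes of varying size, an idea also used by Krieg and Sonnleitner [12]. The upper bound $n^{-\sigma/d}$ below is the expected Nyström rate. The new parts are the dependence on $m$ and the matching lower bounds.

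The two kernel conditions are classical. The first comes from Levinson's uniqueness theorem [14], and the second from the Markov property of Gaussian processes and fields [15, 16, 17]. The behaviour of fractional Matérn kernels reflects the anti-locality of fractional powers of $1-\Delta$ [18, 19]. Our main additional step is Lemma 3, which passes from approximation near the support of $q$, with unrestricted coefficients, to approximation on all of $\mathbb R^d$.

All proofs are in Appendix A.

### 3.1 Consistency of numerator dictionaries

Almost surely the points $x_i'$ are dense in $\operatorname{supp}Q$. Since $\kappa$ is uniformly continuous,
$$\mathcal E(D_{0,m})\downarrow\mathcal E(\operatorname{supp}Q)\quad\text{almost surely.}$$
We call the numerator dictionary *consistent* for $(p,q)$ if this limit is zero.

**Theorem 1 (Consistency criterion).** *Under Assumption 1, the following are equivalent.*

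1. *The numerator dictionary is consistent for every pair in which $q$ is continuous almost everywhere on $\mathbb R^d$.*
2. *It is consistent for every pair on the closed unit ball such that $p$ is smooth and positive, $q$ is smooth and compactly supported in the interior, and $r\in\mathbb H$.*
3. *$K$ is quasi-analytic or Markov.*

The pairs in statement 2 satisfy Assumptions 1–4 of [1] with $\beta=\frac12$. So for any kernel outside the two classes, there is a well-specified problem on which every estimator centred at numerator points has error bounded away from zero.

The two classes succeed for different reasons. With a quasi-analytic kernel, centres in any small ball approximate every function. With a Markov kernel, deconvolution does not enlarge supports, so centres are needed only on the support of $r$.

For many other kernels, failure is not limited to specially constructed pairs.

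**Theorem 2 (Failure on every pair).** *Let Assumption 1 hold. Suppose that $K$ is not quasi-analytic, and that $\hat\kappa$ is not a quotient of two entire functions of exponential type. Then $\mathcal E(\operatorname{supp}Q)>0$ whenever $\operatorname{supp}Q$ is compact and $p$ is bounded away from zero on a neighbourhood of it.*

**Corollary 1.** *For every fixed bandwidth, the following classification holds.*

| Kernel | Theorem 1 gives consistency | Theorem 2 gives failure |
|---|---|---|
| Gaussian | always | never |
| Matérn of order $s$ | $s\in\mathbb N$ | $s\notin\mathbb N$ |
| Laplace | $d$ odd | $d$ even |
| $\exp(-\lvert x\rvert^\gamma)$, $\gamma\in(0,1)\cup(1,2)$ | never | always |

### 3.2 Sharp rates for Matérn kernels

To avoid boundary effects, we state the rates on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

**Assumption 2.** For some $s>d/2$ and $0<b\le1$,
$$K(x,y)=\sum_{\xi\in2\pi\mathbb Z^d}(1+b^2|\xi|^2)^{-s}e^{i\xi\cdot(x-y)}.$$

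This is the periodized Matérn kernel. It is the Green function of $\Lambda=(1-b^2\Delta)^s$.

**Assumption 3.** The pair $(p,q)$ belongs to the class $\mathcal P$ defined by
$$p\ge\tfrac12,\qquad p^\alpha\le2,\qquad\|r\|_{H^\sigma}\le R,$$
where $\sigma=2\beta s$ and $0<\beta\le1$. The radius $R$ is at least the constant $R_0(\alpha,\sigma,d)$ of Appendix A.5.

The last constraint is the source condition of [1]. Indeed, the covariance operator is $\mathcal L_Kf=\Lambda^{-1}(p^\alpha f)$. For fixed $b$ this gives $\|\mathcal L_K^{-1}f\|_{L^2(P^\alpha)}\asymp\|f\|_{H^{2s}}$, and interpolation gives $\|\mathcal L_K^{-\beta}r\|_{L^2(P^\alpha)}\asymp\|r\|_{H^\sigma}$.

The worst-case dictionary error is
$$E_b(n,m)=\sup_{(p,q)\in\mathcal P}\big(\mathbb E\,\mathcal E(D_{n,m})^2\big)^{1/2}.$$

**Theorem 3 (Exact dictionary rates).** *Under Assumptions 2 and 3, for all $n,m\ge0$,*
$$E_b(n,m)\asymp\begin{cases}\big(1+n+m^{d/(\sigma+d)}\big)^{-\sigma/d},&s\in\mathbb N,\\[3pt](1+n)^{-\sigma/d},&s\notin\mathbb N.\end{cases}$$
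*The constants depend only on $\alpha,s,\sigma,d,R,b$. For $s\notin\mathbb N$, the lower bound holds even if the dictionary contains all of $\operatorname{supp}Q$ and $n$ further points chosen with knowledge of $r$.*

For integer $s$, then, $m$ numerator centres are worth $m^{d/(\sigma+d)}$ denominator centres. The loss arises where $r$ is small. A bump of width $\ell$ and height $\ell^\sigma$ receives about $m\ell^{\sigma+d}$ numerator points, so it is missed when $\ell\ll m^{-1/(\sigma+d)}$.

For non-integer $s$, numerator centres do not improve the worst-case rate at all. This remains true if $\mathcal P$ is restricted to strictly positive $q$ (Appendix A.5).

**Corollary 2 (Compression).** *Let Assumptions 2 and 3 hold with $b$ fixed, and let $n_t,m_t\le t$ be deterministic. Suppose some estimators $f_t$ have $L^2(P^\alpha)$ error $O_{\mathbb P}(\varepsilon_t)$ uniformly over $\mathcal P$, where $\varepsilon_t\to0$. Then estimators in $V(D_{n_t,m_t})$ with the same property exist if and only if, for some $c>0$ and all large $t$,*
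$$n_t+\mathbf 1\{s\in\mathbb N\}\,m_t^{d/(\sigma+d)}\ \ge\ c\,\varepsilon_t^{-d/\sigma}.$$

For the rate $\varepsilon_t=t^{-\beta/(2\beta+1)}$ of [1], this requires order $t^{d/(2s(2\beta+1))}$ denominator centres. They can be replaced by numerator centres only when $s$ is an integer, and then order $t^{(2\beta s+d)/(2s(2\beta+1))}$ are required.

So far the kernel has been fixed, as in [1]. The next result lets the bandwidth vary.

**Theorem 4 (Effect of the bandwidth).** *Under Assumptions 2 and 3, for $m\ge1$ and with constants independent of $b$ and $m$,*
$$c\Big(m^{-\frac{\sigma}{\sigma+d}}+\mathbf 1\{s\notin\mathbb N\}\,b^\sigma\Big)\le E_b(0,m)\le C\Big(b^\sigma+(mb^d)^{-\frac{2s}{2s+d}}\Big).$$

For non-integer $s$, accuracy $\varepsilon$ therefore forces $b\lesssim\varepsilon^{1/\sigma}$, however many numerator centres are used. Conversely, since $2s/(2s+d)>\frac12$, the choice $b=m^{-1/(2\sigma+d)}$ brings the dictionary error down to the usual non-parametric rate $m^{-\sigma/(2\sigma+d)}$.

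## 4 Examples

- *Example I.* Let $p$ be the standard Gaussian density on $\mathbb R^d$, and let $q$ be its truncation to a ball. Use a Matérn kernel of smoothness $s-d/2\in\{\frac12,\frac32,\frac52\}$. By Corollary 1, the numerator dictionary is consistent if and only if $d$ is odd.

- *Example II.* On $\mathbb R$, both $e^{-|x|}$ and $e^{-2|x|}$ are Markov. Their sum has Fourier transform $6(2+\xi^2)/((1+\xi^2)(4+\xi^2))$, whose reciprocal has poles. So adding two kernels that satisfy Theorem 1 can produce one that does not.

- *Example III.* For the periodic Laplace kernel and $\beta=1$, Corollary 2 gives the number of centres needed to keep OLRE's rate $t^{-1/3}$.

| Dimension | Centres from $p$ only | Centres from $q$ only |
|---|---|---|
| 1 | $t^{1/6}$ | $t^{1/2}$ |
| 2 | $t^{2/9}$ | no number suffices |
| 3 | $t^{1/4}$ | $t^{7/12}$ |

The experiments of [1] use the Gaussian kernel, for which the numerator dictionary is consistent. The plateau reported there is therefore not forced by drawing centres from $q$. It must involve another feature, such as the fixed dictionary size or the penalty.

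## 5 Conclusions and further work

Within the class of Assumption 1, denominator centres can always be dropped without losing consistency exactly when the kernel is quasi-analytic or Markov. For Matérn kernels, Theorem 3 gives the number of centres of each kind needed for a given accuracy.

The lower bounds concern estimators in the span of the dictionary. They cover clipping of coefficients, but not nonlinear processing of the fitted function, such as taking its positive part. Corollary 2 concerns the size of the final representation, not training time. The bounds in Theorem 4 do not match for every bandwidth, and sharp rates for quasi-analytic kernels remain open.

## Appendix A. Technical results

The classical results used below, Lemmas 6–9, are stated in Appendix B.

### A.1 Required elements for the consistency analysis

In this subsection, Assumption 1 holds and $K$ is *not* quasi-analytic. Then $\omega(\rho)=o(\rho)$, because $\omega(\rho)/\rho\le\int_\rho^\infty\omega(v)v^{-2}dv$. We write $B_\epsilon$ for the closed ball of radius $\epsilon$ about the origin. The first lemma is Ingham's construction [20].

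**Lemma 1.** *For each $\epsilon>0$ there is a smooth probability density $\phi_\epsilon$, supported in $B_\epsilon$, with $|\hat\phi_\epsilon(\xi)|\le C_\epsilon e^{-4\omega(2|\xi|)}$.*

*Proof.* Put $\theta(\rho)=4\omega(2\rho)$ and $\rho_j=\inf\{\rho\ge1:\theta(\rho)\ge j\}$. Then
$$\sum_{j\ge1}1/\rho_j\le\int_1^\infty\theta(\rho)\rho^{-2}d\rho<\infty.$$
Let $Z_j$ be independent and uniform on $[-e\sqrt d/\rho_j,\ e\sqrt d/\rho_j]^d$. For large $J$, the sum $\sum_{j\ge J}Z_j$ lies in $B_{\epsilon/2}$.

The characteristic function of $Z_j$ has modulus at most $1/e$ when $|\xi|\ge\rho_j$. For $|\xi|\ge1$, this applies to at least $\theta(|\xi|)-J$ indices $j\ge J$. Convolving the law of the sum with a smooth density supported in $B_{\epsilon/2}$ gives $\phi_\epsilon$. ∎

Define $\psi_\epsilon$ by $\hat\psi_\epsilon=\hat\phi_\epsilon/\hat\kappa$, which lies in $L^1\cap L^2$. Thus $\kappa*\psi_\epsilon=\phi_\epsilon$.

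**Lemma 2.** *Let $S$ be compact and nonempty, let $\delta(x)=\operatorname{dist}(x,S)$, and let $a>0$. Every $f\in V(S)$ extends holomorphically to $\{x+iy:\delta(x)>8a,\ |y|<a\}$, and on that set*
$$|f(x+iy)|\le C\,\kappa_0(\delta(x)/4)\,\|f\|_{L^2(\mathbb R^d)}.$$
*The constant depends only on $\kappa,S,a$.*

*Proof.* Let $\chi=\phi_{2a}*\mathbf 1_{S+B_{2a}}$. This function equals one on $S$, is supported in $S+B_{4a}$, and satisfies $|\hat\chi(\xi)|\le Ce^{-4\omega(2|\xi|)}$.

Fix $\zeta=x+iy$ in the stated set, and put $G_\lambda(z)=\exp(-\lambda\sum_j(\zeta_j-z_j)^2)$. We bound $\widehat{\chi G_\lambda}$ in two ways. First, $|x-z|\ge\delta(x)/2$ on the support of $\chi$, so
$$|\widehat{\chi G_\lambda}(\xi)|\le Ce^{-\lambda(\delta(x)^2/4-a^2)}.\tag{1}$$
Second,
$$|\hat G_\lambda(\eta)|=(\pi/\lambda)^{d/2}e^{y\cdot\eta-|\eta|^2/(4\lambda)}\le(\pi/\lambda)^{d/2}e^{2\lambda a^2-|\eta|^2/(8\lambda)}.$$
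Split the integral $\int\hat\chi(\xi-\eta)\hat G_\lambda(\eta)\,d\eta$ at $|\eta|=|\xi|/2$. This gives
$$|\widehat{\chi G_\lambda}(\xi)|\le Ce^{2\lambda a^2}\big(\hat\kappa(\xi)^4+e^{-|\xi|^2/(64\lambda)}\big)\le Ce^{3\lambda a^2}\hat\kappa(\xi)^4.\tag{2}$$
The last step uses $|\xi|^2/(64\lambda)\ge a|\xi|/4-\lambda a^2$ and $\omega(\rho)=o(\rho)$.

Since $\delta(x)>8a$, the geometric mean of (1) and (2) yields
$$|\widehat{\chi G_\lambda}(\xi)|\le Ce^{-\lambda\delta(x)^2/16}\,\hat\kappa(\xi)^2.$$
Write $f=\kappa*\mu$, where $\mu$ is a real measure with finite support in $S$. The holomorphic extension is $f(\zeta)=\iint\chi G_\lambda\,d\mu\,\nu(d\lambda)$. Fourier inversion and the Cauchy–Schwarz inequality give
$$|f(\zeta)|\le C\kappa_0(\delta(x)/4)\int|\hat\mu|\,\hat\kappa^2\le C\kappa_0(\delta(x)/4)\,\|\hat f\|\,\|\hat\kappa\|.\qquad∎$$

**Lemma 3.** *Suppose that $S=\operatorname{supp}Q$ is compact, that $p\ge c>0$ on an open set $W\supset S$, and that $\mathcal E(S)=0$. Then $r*\psi_\epsilon$ is supported in $S+B_\epsilon$ for every $\epsilon>0$.*

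*Proof.* The hypotheses give $r\in L^2(\mathbb R^d)$ and a sequence $f_j=\kappa*\mu_j\in V(S)$ with $f_j\to r$ in $L^2(W)$. Put $A_j=\max(1,\|f_j\|_{L^2(\mathbb R^d)})$.

Apply Lemma 2 with $a=1,\frac12,\frac13,\dots$. By Montel's theorem and a diagonal argument, a subsequence of $f_j/A_j$ converges locally uniformly on $\mathbb R^d\setminus S$ to a real-analytic function. The limit vanishes on $W\setminus S$, because $r$ does. Every component of $\mathbb R^d\setminus S$ has a boundary point in $S$, and so meets $W$. Hence the limit is zero on all of $\mathbb R^d\setminus S$.

On $W^c$, the distance $\delta$ is bounded away from zero. Lemma 2 therefore dominates $f_j/A_j$ there by a fixed square-integrable function. By dominated convergence, $\|f_j\|_{L^2(W^c)}=o(A_j)$ along the subsequence.

Since $\|f_j\|_{L^2(W)}$ is bounded, it follows that $A_j$ is bounded. Thus $f_j\to r$ in $L^2(\mathbb R^d)$ along the subsequence. The functions $f_j*\psi_\epsilon=\mu_j*\phi_\epsilon$ are supported in $S+B_\epsilon$ and converge uniformly to $r*\psi_\epsilon$. ∎

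### A.2 Consistency

***Proof of Theorem 1.*** Statement 1 contains statement 2.

*2 implies 3.* Suppose $K$ is not quasi-analytic. For $\epsilon<1$, let $r$ be a multiple of $\phi_\epsilon$ with $\max r>1$ and $\alpha\max r<1$.

Choose a smooth positive density $w$ on the unit ball with $\int rw=1$. To obtain one, mix a density concentrated near a maximum of $r$ with a density concentrated where $r=0$. Set
$$q=rw,\qquad p=\frac{(1-\alpha r)\,w}{1-\alpha}.$$
These are densities with $p^\alpha=w$ and relative ratio $r$. Also $r\in\mathbb H$, since $\int|\hat r|^2/\hat\kappa<\infty$.

Statement 2 and Lemma 3 now show that $\phi_\epsilon*\psi_\epsilon$ is supported in $B_{2\epsilon}$. Therefore $\hat\phi_\epsilon^2/\hat\kappa$ and $\hat\phi_\epsilon^2$ both extend to entire functions bounded by $C_\epsilon e^{2\epsilon|\zeta|}$.

Since $|\hat\phi_\epsilon(\zeta)-1|\le e^{\epsilon|\zeta|}-1$, the second function has no zero in $|\zeta|<(\log2)/\epsilon$. Their quotient extends $1/\hat\kappa$ holomorphically to that ball. These extensions agree at real points, so letting $\epsilon\to0$ defines an entire function $F$. Lemma 8 gives $|F(\zeta)|\le C_\epsilon\exp(2\cdot4^d\cdot2\epsilon|\zeta|)$ for every $\epsilon<1$. Thus $K$ is Markov.

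*3 implies 1.* Let $S=\operatorname{supp}Q$, and let $O$ be its interior. Every continuity point of $q$ with $q>0$ lies in $O$, so $Q(O)=1$.

Let $h\in L^2(P^\alpha)$ be orthogonal to $V(S)$. Then $g=hp^\alpha$ is integrable, and $u=\kappa*g$ vanishes on $S$. It suffices to show that $g=0$ almost everywhere on $O$. In that case $\langle h,r\rangle_{L^2(P^\alpha)}=0$ for every such $h$, so $r$ lies in the closure of $V(S)$.

Suppose first that $K$ is quasi-analytic. Fix $x_0\in O$ and a unit vector $v$. The function $\tau\mapsto u(x_0+\tau v)$ vanishes near zero. It is the inverse Fourier transform of an integrable function $U$ satisfying
$$|U(\lambda)|\le C\int_{v^\perp}\hat\kappa(\lambda v+\eta)\,d\eta.$$
As $\hat\kappa$ is bounded, integrable and radially nonincreasing, $\hat\kappa(\xi)\le C(1+|\xi|)^{-d}$. Hence
$$\hat\kappa(\lambda v+\eta)\le Ce^{-\omega(|\lambda|)/(2d)}(1+|\eta|)^{-d+1/2},$$
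and so $|U(\lambda)|\le Ce^{-\omega(|\lambda|)/(2d)}$. By Lemma 6, $u$ vanishes on the whole line. Since $v$ is arbitrary, $u=0$. Then $g=0$, because $\hat\kappa>0$.

Suppose next that $K$ is Markov and not quasi-analytic. Then $\hat\psi_\epsilon=F\hat\phi_\epsilon$ is entire and bounded by $C_\epsilon e^{2\epsilon|\zeta|}$. By Lemma 7, $\psi_\epsilon$ is supported in $[-2\epsilon,2\epsilon]^d$. So $\phi_\epsilon*g=\psi_\epsilon*u$ vanishes on any given compact subset of $O$ once $\epsilon$ is small. Since $\phi_\epsilon*g\to g$ in $L^1$, we get $g=0$ almost everywhere on $O$. ∎

***Proof of Theorem 2.*** If $\mathcal E(\operatorname{supp}Q)=0$, then $r*\psi_1$ has compact support by Lemma 3. The same is true of $r*\phi_1$. Their Fourier transforms are entire functions of exponential type, and both equal $\int r>0$ at the origin. But $\hat\kappa\cdot\widehat{r*\psi_1}=\widehat{r*\phi_1}$, which contradicts the hypothesis. ∎

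***Proof of Corollary 1.*** The Gaussian kernel is quasi-analytic, and Matérn kernels of integer order are Markov.

The remaining kernels have $\omega(\rho)=O(\log\rho)$, so they are not quasi-analytic. For $e^{-|x|^\gamma}$ with $0<\gamma<2$, this follows from the asymptotic $\hat\kappa(\xi)\sim c|\xi|^{-d-\gamma}$ [21].

Suppose that $\hat\kappa$ is a quotient of entire functions of exponential type. Choose a real unit vector $v$ such that the denominator is not identically zero on $\mathbb Rv$. Then $\Phi(\tau)=\hat\kappa(\tau v)$ is such a quotient in one variable. It is also the characteristic function of a marginal of $\kappa$.

- For a Matérn kernel, $\Phi'/\Phi$ has residue $-s$ at $i/b$. As $\Phi$ is meromorphic, $s$ must be an integer.
- For $\gamma<1$, the function $\Phi$ is meromorphic and bounded on $\mathbb R$, so it is analytic at zero. This forces the marginal to have an exponential moment, which it does not.
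- For $1<\gamma<2$, the function $\Phi$ is entire. By Lemma 8 it has exponential type. By Lemma 7 the marginal has compact support, which is false. ∎

### A.3 Required elements for the rates

From here on, Assumptions 2 and 3 hold, and constants do not depend on $b$ unless stated. Since $(1-\alpha)/2\le p^\alpha\le2$, the error $\mathcal E(D)$ is comparable to the $L^2(dx)$ distance $\operatorname{dist}(r,V(D))$.

***Duality.*** The operator $\Lambda$ maps $H^{2s}$ onto $L^2$, and $\langle K(z,\cdot),\Lambda u\rangle=u(z)$. Therefore
$$\operatorname{dist}(f,V(D))=\sup\big\{|\langle f,\Lambda u\rangle|:\ u\in H^{2s},\ u|_D=0,\ \|\Lambda u\|\le1\big\}.\tag{3}$$

***Local seminorms.*** We view functions on $\mathbb T^d$ as periodic functions on $\mathbb R^d$. For a cube $I$, let $\ell_I$ be its side and $I^*$ the concentric cube of side $3\ell_I$. Let $|u|_{\tau,I}$ be the Sobolev seminorm of order $\tau$ on $I$, in Slobodeckij form if $\tau\notin\mathbb N$. For cubes that cover each point of the torus a bounded number of times,
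$$\sum_I|u|_{\tau,I}^2\le C\|(-\Delta)^{\tau/2}u\|^2.\tag{4}$$
This is Parseval's identity, after extending the inner integral of the seminorm to $\mathbb R^d$ in the fractional case.

***Full and deficient cubes.*** Take $N$ from Lemma 9 with $\tau=2s$. A cube is *full* if each of its $N^d$ congruent subcubes meets $D$. It is *deficient* if one of its $(2N)^d$ congruent subcubes misses $D$. If a cube is not deficient, then it and its $2^d$ children are all full.

**Lemma 4.** *Let $\mathcal I$ be a family of disjoint dyadic cubes, each of which is full or has side at least $b/2$. If $f\in H^{2s}$ and $\Lambda f=0$ almost everywhere outside their union, then*
$$\operatorname{dist}(f,V(D))^2\le C\sum_{I\in\mathcal I}(\ell_I/b)^{4s}\|\Lambda f\|_{L^2(I)}^2.$$

*Proof.* Let $u$ be as in (3). Every $I\in\mathcal I$ satisfies
$$\|u\|_{L^2(I)}\le C(\ell_I/b)^{2s}\big(\|u\|_{L^2(I)}+b^{2s}|u|_{2s,I}\big).$$
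For a full cube this is Lemma 9, and for a cube of side at least $b/2$ it is immediate. By (4), the squares of the bracketed terms sum to at most $C\|\Lambda u\|^2\le C$. Now apply Cauchy–Schwarz to $\langle f,\Lambda u\rangle=\sum_I\int_Iu\,\Lambda f$. ∎

The next lemma uses the fact that numerator centres are drawn in proportion to the target.

**Lemma 5.** *Let $D=D_{0,m}$ with $m\ge1$. Let $\ell\le1$ be dyadic, and let $\gamma$ be a multi-index with $|\gamma|<\sigma$. Then*
$$\mathbb E\sum_{\substack{I\text{ dyadic, deficient}\\ \ell_I=\ell}}\ell^{2|\gamma|}\|\partial^\gamma r\|_{L^2(I^*)}^2\le C\big((m\ell^d)^{-2}+\ell^{2\sigma}\big).$$

*Proof.* Let $I'$ be one of the $(2N)^d$ subcubes of $I$, and put $y=\int_{I'}r$. We claim that
$$\ell^{|\gamma|}\|\partial^\gamma r\|_{L^2(I^*)}\le C\big(\ell^{-d/2}y+\ell^\sigma|r|_{\sigma,I^*}\big).\tag{5}$$
By scaling, take $\ell=1$. Let $\pi$ be the polynomial that Lemma 9 gives for $r$ on $I^*$. Equivalence of norms on polynomials, together with $r\ge0$, gives
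$$\|\partial^\gamma\pi\|_{L^2(I^*)}\le C\int_{I'}|\pi|\le C\big(y+|r|_{\sigma,I^*}\big).$$
Adding the bound on $r-\pi$ proves (5).

Since $Q(I')\ge cy$, the subcube $I'$ is empty with probability at most $e^{-cmy}$. Also $y^2e^{-cmy}\le Cm^{-2}$. A union bound over $I'$ shows that $I$ contributes at most $C(\ell^{-d}m^{-2}+\ell^{2\sigma}|r|^2_{\sigma,I^*})$ in expectation. Sum over the $\ell^{-d}$ cubes and use (4). ∎

***Stopping partition.*** Start from the dyadic cubes whose side lies in $(b/2,b]$. Repeatedly split every cube that is not deficient. For finite $D$ this terminates. The resulting partition satisfies the hypothesis of Lemma 4, and all its cubes are deficient.

### A.4 Upper bounds

***Denominator centres.*** We show that $E_b(n,0)\le C_b(1+n)^{-\sigma/d}$. For $n=0$, use the zero function.

For $n\ge1$, let $f$ be the Fourier truncation of $r$ to $|\xi|\le n^{1/d}$. Then
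$$\|r-f\|\le Cn^{-\sigma/d},\qquad\|\Lambda f\|\le Cn^{(2s-\sigma)/d}.$$
Let $\ell(x)$ be the side of the cube containing $x$ in the stopping partition. As $p\ge\frac12$, a given cube of side $\ell$ is deficient with probability at most $Ce^{-cn\ell^d}$. Hence
$$\mathbb E\,\ell(x)^{4s}\le C\sum_{\ell\text{ dyadic}}\ell^{4s}e^{-cn\ell^d}\le Cn^{-4s/d}.$$
Since $f$ is deterministic, Lemma 4 gives
$$\mathbb E\operatorname{dist}(f,V(D_{n,0}))^2\le C_b\,n^{-4s/d}\|\Lambda f\|^2\le C_b\,n^{-2\sigma/d}.$$

***Numerator centres, integer order.*** Let $s\in\mathbb N$ and $m\ge1$. We show that $E_b(0,m)\le C_bm^{-\sigma/(\sigma+d)}$.

Choose a dyadic $\ell\le1$ comparable to $m^{-1/(\sigma+d)}$. Let $Z$ be the union of the cubes $I^*$ over deficient dyadic $I$ of side $\ell$. Fix $\varrho\in C_c^\infty((-1,1)^d)$ with integral one and vanishing moments of orders $1,\dots,2s$. With $\varrho_\ell=\ell^{-d}\varrho(\cdot/\ell)$, put
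$$f=\varrho_\ell*(r\mathbf 1_{Z^c})=\varrho_\ell*r-\varrho_\ell*(r\mathbf 1_Z).$$
We have $|1-\hat\varrho(\ell\xi)|\le C|\ell\xi|^\sigma$. For $\tau\in\{0,\sigma\}$, we also have
$$(1+|\xi|^2)^s|\hat\varrho(\ell\xi)|\le C\ell^{\tau-2s}(1+|\xi|^2)^{\tau/2}.$$
These multiplier bounds give
$$\|r-f\|+\ell^{2s}\|\Lambda f\|\le C\big(\ell^\sigma+\|r\|_{L^2(Z)}\big).$$

The function $f$ vanishes on every deficient cube of side $\ell$. Because $s$ is an integer, $\Lambda$ is a differential operator, so $\Lambda f$ vanishes there too. The other cubes of side $\ell$ are full, and Lemma 4 applied to them yields
$$\operatorname{dist}(r,V(D_{0,m}))\le C_b\big(\ell^\sigma+\|r\|_{L^2(Z)}\big).$$
Finally, Lemma 5 gives $\mathbb E\|r\|^2_{L^2(Z)}\le C((m\ell^d)^{-2}+\ell^{2\sigma})\le C\ell^{2\sigma}$.

***Numerator centres, variable bandwidth.*** Let $s>d/2$ be arbitrary. Let $f$ be the Fourier truncation of $r$ to $b|\xi|\le1$, so that $\|r-f\|\le Cb^\sigma$. Define the differential operator
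$$T=\sum_{0\le2j<\sigma}\binom sj(-b^2\Delta)^j .$$
For all $y\ge0$,
$$\Big|(1+y^2)^s\mathbf 1\{y\le1\}-\sum_{0\le2j<\sigma}\binom sjy^{2j}\Big|\le Cy^\sigma.$$
Hence $\|\Lambda f-Tr\|\le Cb^\sigma$. Also $\|Tr\|\le C$. Lemma 4, applied to the stopping partition, gives
$$\operatorname{dist}(r,V(D_{0,m}))^2\le Cb^{2\sigma}+C\sum_I(\ell_I/b)^{4s}\|Tr\|^2_{L^2(I)}.$$

Fix $h>0$. The cubes of side at most $h$ contribute at most $C(h/b)^{4s}$.

For a dyadic $\ell\in(h,b]$ and $2j<\sigma$, we have $(\ell/b)^{4s}b^{4j}\le\ell^{4j}$. By Lemma 5, the cubes of side $\ell$ therefore contribute at most $C((m\ell^d)^{-2}+\ell^{2\sigma})$ in expectation. Summing over $\ell$,
$$E_b(0,m)^2\le C\big(b^{2\sigma}+(h/b)^{4s}+(mh^d)^{-2}\big).$$
The choice $h=b(mb^d)^{-1/(2s+d)}$ gives the upper bound of Theorem 4.

### A.5 Lower bounds

***Construction.*** For a small $u_0=u_0(\alpha,d)\in(0,1)$, there is a smooth density $r_0$ on $\mathbb T^d$ that vanishes on $U=[0,u_0]^d$ and satisfies $r_0\le1+(1-\alpha)/4$.

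For an integer $M\ge1$, divide $U$ into a family $\mathcal C$ of $M^d$ cells $I=z_I+[0,\ell)^d$, where $\ell=u_0/M$. Fix two nonzero functions $\varphi,\tilde\varphi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$ and disjoint supports. For $J\subset\mathcal C$, put
$$\varphi_J=\sum_{I\in J}\varphi\big((\cdot-z_I)/\ell\big),$$
and define $\tilde\varphi_J$ in the same way. For each fixed $\tau\ge0$,
$$\|(-\Delta)^{\tau/2}\varphi_J\|\asymp\ell^{-\tau}(|J|\ell^d)^{1/2},\tag{6}$$
and likewise for $\tilde\varphi_J$.

For integer $\tau$, (6) follows from scaling and disjointness of supports. Hölder's inequality in frequency gives the upper bound for all other $\tau$. The lower bound then follows by taking an integer $j\ge\tau$ and using
$$\|(-\Delta)^{j/2}\varphi_J\|^2\le\|(-\Delta)^{\tau/2}\varphi_J\|\,\|(-\Delta)^{j-\tau/2}\varphi_J\|.$$

Since $|\mathcal C|\ell^d=u_0^d$, (6) implies
$$\|\Lambda\varphi_J\|+\|\Lambda\tilde\varphi_J\|\le C(1+b/\ell)^{2s},\qquad\langle\varphi_{\mathcal C},\Lambda\varphi_{\mathcal C}\rangle\ge c(1+b/\ell)^{2s}.\tag{7}$$

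Now set
$$g=\ell^\sigma\varphi_{\mathcal C},\qquad r_1=\Big(1-\int g\Big)r_0+g.$$
For $i\in\{0,1\}$, let $q_i=r_i$ and $p_i=(1-\alpha r_i)/(1-\alpha)$. These are densities with $p_i^\alpha=1$ and relative ratio $r_i$. Since $r_i\le1+(1-\alpha)/4$, we have $p_i\ge\frac34$. By (6), $\|r_i\|_{H^\sigma}$ is at most a constant $R_0(\alpha,\sigma,d)$ that does not depend on $M$. So both pairs belong to $\mathcal P$.

**Proposition 1.** *For all $s>d/2$, $b\in(0,1]$ and $n,m\ge0$, some pair in $\mathcal P$ satisfies, with probability at least $\frac14$,*
$$\mathcal E(D_{n,m})\ge c\big(1+n+m^{d/(\sigma+d)}\big)^{-\sigma/d}.$$

*Proof.* Take $M=\lceil A(1+n+m^{d/(\sigma+d)})^{1/d}\rceil$, with $A\ge1$ to be chosen. Let $D^0$ and $D^1$ be independent dictionaries drawn under the two pairs.

The expected number of their points in $U$ is at most $2n+mM^{-\sigma}\le3A^{-d}M^d$. So with probability at least $\frac12$, the set $J$ of cells that miss $D^0\cup D^1$ satisfies $|\mathcal C\setminus J|\le6A^{-d}M^d$. On this event, (6) and (7) give
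$$\langle\varphi_{\mathcal C},\Lambda\varphi_J\rangle\ge\langle\varphi_{\mathcal C},\Lambda\varphi_{\mathcal C}\rangle-\|\Lambda\varphi_{\mathcal C}\|\,\|\varphi_{\mathcal C\setminus J}\|\ge(c-CA^{-d/2})(1+b/\ell)^{2s}.$$
Fix $A$ so that $CA^{-d/2}\le c/2$. The function $\varphi_J$ vanishes on $D^0\cup D^1$. Using it in (3), we obtain
$$c\ell^\sigma\le\operatorname{dist}\big(g,V(D^0\cup D^1)\big)\le\operatorname{dist}(r_1,V(D^1))+\operatorname{dist}(r_0,V(D^0)).$$
The second inequality holds because $g=r_1-(1-\int g)r_0$. One of the last two distances is therefore at least $c\ell^\sigma/2$ with probability at least $\frac14$. ∎

**Proposition 2.** *Let $s\notin\mathbb N$. For all $b\in(0,1]$ and $n\ge0$, some pair in $\mathcal P$ satisfies, for every set $Y$ of at most $n$ points,*
$$\mathcal E(\operatorname{supp}Q\cup Y)\ge c\min\{b,(1+n)^{-1/d}\}^\sigma.$$

*Proof.* For smooth $f,u$ with disjoint supports,
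$$\langle f,(1-b^2\Delta)^su\rangle=\frac1{\Gamma(-s)}\int_0^\infty\lambda^{-s-1}e^{-\lambda}\langle f,e^{\lambda b^2\Delta}u\rangle\,d\lambda.\tag{8}$$
For $\operatorname{Re}s<0$ this is the Gamma integral. Both sides are entire in $s$, since the heat pairing is $O(e^{-c/\lambda})$ as $\lambda\to0$. So (8) holds for all $s$. The prefactor is nonzero because $s$ is not an integer.

Take $M=\lceil\max\{1/b,(2n)^{1/d}\}\rceil$ and the pair $(p_1,q_1)$. Then $\ell\le b$, and the set $J$ of cells that miss $Y$ has $|J|\ge M^d/2$. The support of $\tilde\varphi_J$ is disjoint from $Y$ and from $\operatorname{supp}r_1=\operatorname{supp}Q$.

Apply (8) to $f=r_1$ and $u=\tilde\varphi_J$. Both functions and the heat kernel are nonnegative, so there is no cancellation. Keep only $\lambda\in[\ell^2/(2b^2),\ \ell^2/b^2]$, and only pairs of points in the same cell. There $e^{-\lambda}\ge e^{-1}$, and the heat kernel is at least $c\ell^{-d}$. Hence
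$$|\langle r_1,\Lambda\tilde\varphi_J\rangle|\ge c\,(b/\ell)^{2s}\,\ell^{-d}\,|J|\,\ell^{\sigma+2d}\ge c\,(b/\ell)^{2s}\ell^\sigma.$$
By (7), $\|\Lambda\tilde\varphi_J\|\le C(b/\ell)^{2s}$. So (3) gives the lower bound $c\ell^\sigma$. ∎

For strictly positive $q$, replace $r_1$ by $(1-\epsilon)r_1+\epsilon$. This changes the target by at most $\epsilon$ in $L^2$. With probability at least $1-m\epsilon$, all $m$ numerator points still lie in $\operatorname{supp}r_1$. Taking $\epsilon$ small preserves the lower bound on $E_b(n,m)$.

***Proof of Theorems 3 and 4.*** Adding centres cannot increase the error, so $E_b(n,m)\le\min\{E_b(n,0),E_b(0,m)\}$. The upper bounds follow from Appendix A.4. The lower bounds follow from Propositions 1 and 2, since $D_{n,m}\subset\operatorname{supp}Q\cup\{x_1,\dots,x_n\}$ almost surely. ∎

***Proof of Corollary 2.*** Let $\Pi_t$ be the $L^2(dx)$ projection onto $V(D_{n_t,m_t})$. It depends only on the data, and
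$$\|\Pi_tf_t-r\|\le\|f_t-r\|+\operatorname{dist}(r,V(D_{n_t,m_t})).$$
Sufficiency follows from Theorem 3 and Markov's inequality. Conversely, every estimator in $V(D_{n_t,m_t})$ has error at least $\mathcal E(D_{n_t,m_t})$. Propositions 1 and 2 bound this quantity from below with probability at least $\frac14$, which gives necessity. ∎

## Appendix B. Auxiliary results

**Lemma 6 (Levinson [14]).** *Let $\theta\ge0$ be nondecreasing, with $\int_1^\infty\theta(\rho)\rho^{-2}d\rho=\infty$. Let $U\in L^1(\mathbb R)$ satisfy $|U(\lambda)|\le Ce^{-\theta(|\lambda|)}$. If $\hat U$ vanishes on an open interval, then $U=0$.*

**Lemma 7 (Paley–Wiener [22, Chapter III]).** *Let $F$ be entire on $\mathbb C^d$, square-integrable on $\mathbb R^d$, and bounded by $Ce^{a|\zeta|}$. Then $F$ is the Fourier transform of a function supported in $[-a,a]^d$.*

**Lemma 8 (Lindelöf's division lemma).** *Let $F$ and $G\not\equiv0$ be entire on $\mathbb C^d$. If $|G|$ and $|FG|$ are at most $Ce^{a|\zeta|}$, then $|F(\zeta)|\le C'\exp(2\cdot4^da|\zeta|)$.*

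*Proof.* After a translation, assume $G(0)\ne0$. Fix $\zeta\ne0$ and put $L=\log C+2a|\zeta|$.

The function $L-\log|G|$ is nonnegative and superharmonic on the ball of radius $2|\zeta|$ about zero. Its mean on that ball is at most $L-\log|G(0)|$. Its mean on the ball of radius $|\zeta|$ about $\zeta$ is therefore at most $4^d(L-\log|G(0)|)$.

On the smaller ball, $\log|F|\le L-\log|G|$. The claim follows because $\log|F|$ is subharmonic. ∎

**Lemma 9 (Polynomial approximation [23] and scattered zeros [13]).** *Let $\tau>0$, and let $I_0$ be a fixed cube. For each $u\in H^\tau(I_0)$ there is a polynomial $\pi$ of degree less than $\tau$ with*
$$\|u-\pi\|_{H^\tau(I_0)}\le C|u|_{\tau,I_0}.$$
*If $\tau>d/2$, there is also an integer $N=N(\tau,d)$ with the following property. Whenever $u\in H^\tau(I)$ has a zero in each of the $N^d$ congruent subcubes of a cube $I$,*
$$\|u\|_{L^2(I)}\le C\ell_I^\tau|u|_{\tau,I}.$$

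*Proof.* The first statement is the Bramble–Hilbert lemma, proved for integer and fractional orders in [23].

For the second, scale to $\ell_I=1$. Sobolev embedding gives $\|u-\pi\|_\infty\le C|u|_{\tau,I}$. Polynomials of bounded degree satisfy $\|\nabla\pi\|_\infty\le C_0\|\pi\|_\infty$ on $I$. Every point lies within $\sqrt d/N$ of a zero of $u$, so
$$\|\pi\|_\infty\le C|u|_{\tau,I}+C_0\sqrt d\,N^{-1}\|\pi\|_\infty.$$
Taking $N\ge2C_0\sqrt d$ bounds $\|\pi\|_\infty$, and hence $\|u\|_\infty$, by $C|u|_{\tau,I}$. ∎
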